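\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newcommand{\G}{\mathcal G_n}
\newcommand{\wh}{\widehat}
\begin{document}

\title{Asymptotic Normality in Correlation-Ratio Transfer Learning: A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The correlation-ratio transfer learning estimator of Lin and Li (2022) maximizes a weighted sum of a source likelihood and a target likelihood, joined by an estimated link. Their main theorem says that this estimator, scaled by the combined information, is asymptotically standard normal. The theorem is false as printed: it omits the error of the estimated link, and its normalization does not match the weights. We give a short, self-contained proof of the corrected theorem. The criterion is a concave function restricted to the graph of the link, and comparing its maximum with its values at two other points yields consistency, the rate and the limit law. For scalar linear models, and under a rank condition and mild regularity for generalized linear models, the accuracy required of the link at the true parameter is also necessary. Finally, a logistic example satisfies all the original hypotheses, yet no estimator attains the printed rate throughout its parameter range.
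\end{abstract}

\section{Introduction}

\subsection{Problem setup and outline}

Transfer learning aims to improve inference on a target model $Q$ with data from a source model $P$. Usually the parameters of the two models are required to be close (see, e.g., Tian and Feng, 2021). Lin and Li (2022), hereafter LL, instead write the source parameter as a function $\beta=s(\alpha)$ of the target parameter. They estimate the link $s$ with the help of historical data and maximize the resulting correlation-ratio transfer learning likelihood (cr-TLL). Their main result, Theorem 3.3, asserts for generalized linear models (GLMs) that
\begin{equation}\label{claim}
F_n^{1/2}(\wh\alpha-\alpha^0)\to_d N(0,I)
\end{equation}
as the source, target and historical sample sizes $n_P,n_Q,\widetilde n$ tend to infinity, where $F_n$ is the weighted information of the two samples. Their Theorem 3.1 is the counterpart for scalar linear models. We consider the following question:
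\begin{itemize}
\item {\it When is the cr-TLL estimator asymptotically normal at this rate, and how little is needed to prove it?}
\end{itemize}
No proof of the printed statements is possible, because both are false; see Remark 3.1(ii), Remark 3.2(i) and Proposition 3.4. What we prove is the following.
\begin{itemize}
\item {\it After the weights are accounted for, \eqref{claim} holds when the link is estimated with error $o_p(n_P^{-1/2})$. An error of exact order $n_P^{-1/2}$ adds an explicit term to the limit.}
\end{itemize}

The rest of this section reviews earlier arguments and lists our contributions. Section 2 defines the estimator, Section 3 states the results, and Section 4 concludes. The regularity conditions and all proofs are in the Appendix.

\subsection{Earlier proofs and related issues}

The proof in LL has three parts. Consistency is taken from Theorem 5.7 of van der Vaart (1998). The score is then expanded, and the estimated link is replaced by the true one. Finally, normality is taken from Theorem 3 of Fahrmeir and Kaufmann (1985). The replacement changes the normalized score by a term of order $\sqrt{n_P}\,\{\wh s(\alpha^0)-s(\alpha^0)\}$, which need not vanish. Moreover, the last theorem concerns an ordinary GLM likelihood, whereas the cr-TLL is weighted and its source predictor is non-linear in $\alpha$. We know of no other proof, and of no earlier correction.

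The ingredients of our argument are classical. Localization by concavity appears in Fahrmeir and Kaufmann (1985), Haberman (1989) and Hjort and Pollard (1993). It does not apply directly here, since the cr-TLL need not be concave in $\alpha$. The view of a constrained estimator as a projection is due to Chernoff (1954); see also Geyer (1994). The comparison with the maximizer of a quadratic approximation follows Pollard (1984, Chapter VII) and Pakes and Pollard (1989). Our lower bound uses Le Cam's (1973) two-point method, with an average over the parameter as in Bahadur (1964).

It is also well known that a first-stage estimate affects the limit law (Newey and McFadden, 1994). In data fusion, Zhang et al. (2020) and Hu et al. (2022) show that treating a noisy external summary as exact can be worse than ignoring it. Remark 3.1(ii) is an instance of the same effect.

\subsection{Main contributions}

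\begin{itemize}
\item[(i)] The corrected theorem is proved from Taylor's formula, the law of large numbers and Lindeberg's theorem. No consistency theorem and no limit theorem for likelihood estimators is invoked.
\item[(ii)] The proof never differentiates the cr-TLL. It needs no compactness or convexity of the parameter space and no smoothness of the estimated link. It uses one derivative of $s$ instead of two, and two derivatives of the cumulant functions instead of four. The case $n_Q/n_P\to0$ is included.
\item[(iii)] Converse results and counterexamples show that the corrections cannot be avoided.
\end{itemize}
We also make two standard assumptions explicit: the true parameter is interior, and the information of one observation is locally dominated. For linear, logistic and Poisson regression, the second follows from the assumptions of LL. For other families it is an additional moment condition.

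\section{The cr-TLL estimator for GLMs}

\subsection{Models}

Write $W^P=X^P\in\mathbb R^{d_1}$ and $W^Q=((X^Q)^T,(Z^Q)^T)^T\in\mathbb R^{d_1+d_2}$. The true parameters are $\eta_P=\beta^0$ and $\eta_Q=\alpha^0=((\gamma^0)^T,(\theta^0)^T)^T$. For $M\in\{P,Q\}$ we observe $n_M$ independent copies of $(W^M,Y^M)$, where
\[
E[Y^M|W^M]=\dot G_M(\eta_M^TW^M),\qquad Var[Y^M|W^M]=\ddot G_M(\eta_M^TW^M),
\]
and $\ddot G_M$ is positive and continuous. The two samples are independent. As in LL, $n=n_P+n_Q$, $n_P\ge n_Q\to\infty$ and $n_Q/n_P\to\tau\in[0,1]$. The log-likelihoods
\[
l_M(\eta)=\sum_{i=1}^{n_M}\{Y_i^M\eta^TW_i^M-G_M(\eta^TW_i^M)\}
\]
are concave. Put $U_M=\dot l_M(\eta_M)$, $H_M(\eta)=-\ddot l_M(\eta)$ and $H_M=H_M(\eta_M)$. Let $\G$ be the $\sigma$-field generated by the covariates of both samples and by any historical data independent of these samples.

\subsection{The link and the estimator}

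Let $m(\alpha)=E[X^Q\dot G_Q(\alpha^TW^Q)]$, so that $m(\alpha^0)=E[Y^QX^Q]$, and suppose that no entry of this vector vanishes. The correlation-ratio matrix is the diagonal matrix $\Lambda$ with $E[Y^PX^P]=\Lambda m(\alpha^0)$. In the cases considered by LL we also have $E[Y^PX^P]=C\beta^0$. For a linear source model, $C=E[X^P(X^P)^T]$. For $X^P\sim N(0,I)$, integration by parts gives $C=E[\ddot G_P(\eta_P^TX^P)]I$. Hence
\[
\beta^0=s(\alpha^0),\qquad s(\alpha)=C^{-1}\Lambda\,m(\alpha).
\]
Theorem 3.2 below uses only the first identity, so it applies to other links too.

Given an estimate $\wh s$ and positive weights $\wh w_M\to_p w_M>0$, let $\wh\alpha$ be any measurable maximizer of
\[
\wh w_P\,l_P(\wh s(\alpha))+\wh w_Q\,l_Q(\alpha)
\]
over the parameter space $\mathcal A$. Write $S=\dot s(\alpha^0)$ and
\begin{align*}
e_n(\alpha)&=\wh s(\alpha)-s(\alpha), & e_n&=e_n(\alpha^0),\\
F_n(\alpha)&=w_P\,\dot s(\alpha)^TH_P(s(\alpha))\,\dot s(\alpha)+w_QH_Q(\alpha), & F_n&=F_n(\alpha^0),\\
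V_n&=w_P^2S^TH_PS+w_Q^2H_Q.
\end{align*}
Here $F_n(\alpha)$ is the matrix of LL, with their response variances read as conditional variances at $\alpha$. All inverses below exist with probability tending to one, and we work on that event. The symbol $\sim$ between two sequences means that their ratio tends to one in probability.

\section{Asymptotic normality and key conditions}

We start with the linear setting of Theorem 3.1 of LL. Here $G_P(u)=G_Q(u)=u^2/2$, $d_1=d_2=1$, $\mathcal A=\mathbb R^2$, $\wh w_P=\wh w_Q$, and all covariates have mean zero and variance one. With $\rho=E[X^QZ^Q]$, $a=\Lambda$ and $b=a\rho$, the link is $s(\alpha)=a\gamma+b\theta$. Its estimate is $\wh s(\alpha)=\wh a\gamma+\wh b\theta$. Define
\[
v_n=\frac{n_Q(1-\rho^2)(n_Q+a^2n_P)}{n_Q+b^2n_P},\qquad
\varphi(t)=\frac{t\{a^2(1-2\rho^2)-t\rho^2\}}{t+a^2\rho^2}.
\]

\noindent{\bf Theorem 3.1.} {\it Suppose that $a\ne0$, $|\rho|<1$, and $(\wh a,\wh b)$ is $\G$-measurable and consistent.

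\noindent(1) We have $\sqrt{v_n}(\wh\gamma-\gamma^0)\to_dN(0,1)$ if and only if
\begin{equation}\label{lincond}
\sqrt{v_n}\,e_n\to_p0\quad\mbox{and, in the case }\rho=\tau=0,\quad \wh b^2n_P/n_Q\to_p0.
\end{equation}
(2) If $\tau>0$, then $v_n\sim n_P\varphi(\tau)+n_Q$, which is of exact order $n$. Moreover, $\varphi(\tau)>0$ if and only if $a^2(1-2\rho^2)>\tau\rho^2$.

\noindent(3) If $\rho=0$, then $v_n=a^2n_P+n_Q$.}

The next remark compares this with the printed statement.

\noindent{\bf Remark 3.1.} {\it (i) Our $\varphi(\tau)$ equals the $\varphi(a,\tau,\rho)$ of LL, and the inequality in (2) amounts to their conditions C1 and $|\rho|<1/\sqrt2$. Thus \eqref{lincond} restores their three conclusions, with one exception. When $\tau=0$ and $\rho\ne0$, their normalizer is $n_Q$, while the correct one is $v_n\sim n_Q(1-\rho^2)/\rho^2$.

(ii) Their hypotheses do not imply \eqref{lincond}. Let all covariates and errors be independent $N(0,1)$, and take $\beta^0=\gamma^0=1$, $\theta^0=2$ and $n_P=n_Q$. Then $a=1$, $\rho=0$ and $v_n=2n_Q$. Let $\widetilde n/n_Q\to\infty$, so that $\wh a=1+o_p(n_Q^{-1/2})$. Since $Z^Q$ has no historical data, LL use $\wh b=\wh a\wh\rho$ with $\wh\rho=n_Q^{-1}\sum_iX_i^QZ_i^Q$. Then $e_n=2\wh\rho+o_p(n_Q^{-1/2})$, and \eqref{linexp} with Lemma A.1(ii) gives
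\[
\sqrt{2n_Q}\,(\wh\gamma-\gamma^0)\to_dN(0,3).
\]
The printed limit is $N(0,1)$. On the same scale, least squares on the target sample alone has limit $N(0,2)$.}

We turn to general GLMs. The regularity conditions R1--R3 in the Appendix are interiority and smoothness, local domination, and condition C10 of LL. The key condition says that the error of the link is locally constant to first order:
\begin{itemize}
\item[{\it K.}] {\it $\sqrt{n_P}\,\{e_n(\alpha_n)-e_n\}\to_p0$ for every random sequence $\alpha_n=\alpha^0+O_p(n_Q^{-1/2})$.}
\end{itemize}

\noindent{\bf Theorem 3.2.} {\it Assume R1--R3 and K.

\noindent(1) If $\sqrt{n_P}\,e_n=O_p(1)$, then
\begin{equation}\label{expansion}
F_n^{1/2}(\wh\alpha-\alpha^0)=F_n^{-1/2}\{w_PS^T(U_P-H_Pe_n)+w_QU_Q\}+o_p(1).
\end{equation}
(2) If $\sqrt{n_P}\,e_n\to_p0$, then
\begin{equation}\label{normal}
V_n^{-1/2}F_n(\wh\alpha-\alpha^0)\to_dN(0,I).
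\end{equation}
In particular, R1--R3 imply \eqref{normal} whenever $\wh s-s=o_p(n_P^{-1/2})$ uniformly near $\alpha^0$.}

The condition in part (2) cannot be weakened in general, as the following converse shows.

\noindent{\bf Proposition 3.3.} {\it Assume R1--R3 and K, and let $S$ have rank $d_1$. Suppose that $\wh s$ is $\G$-measurable and differentiable, that $e_n\to_p0$, and that $\dot{\wh s}(\alpha_n)\to_pS$ whenever $\alpha_n\to_p\alpha^0$. Then \eqref{normal} holds only if $\sqrt{n_P}\,e_n\to_p0$.}

\noindent{\bf Remark 3.2.} {\it (i) If $w_P=w_Q=1$, then $V_n=F_n$ and \eqref{normal} is exactly \eqref{claim}. LL impose $w_P+w_Q=1$. Their choice $w_P=w_Q=1/2$ gives the same estimator but halves $F_n$. The limit in \eqref{claim} is then $N(0,I/2)$, even if the link is known.

(ii) LL assume only that $\wh s-s=O_p(\min\{\widetilde n,n_Q\}^{-1/2})$. The accuracy in part (2) is available, for example, when the law of $W^Q$ is known, $C$ and $\Lambda$ are estimated at rate $\widetilde n^{-1/2}$, and $\widetilde n/n_P\to\infty$.

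(iii) Consider $\wh s=\wh C^{-1}\wh\Lambda\wh m$, where $\wh m$ is the empirical version of $m$ in the target sample and $\wh C,\wh\Lambda$ are consistent and $\G$-measurable. The derivative of $\wh m$ consists of the first $d_1$ rows of $H_Q(\alpha)/n_Q$. Lemma A.1(i) therefore gives the derivative condition of Proposition 3.3. It also gives the rank condition if $\Lambda$ is nonsingular, and K if $\tau>0$. In that case, under R1--R3, \eqref{normal} is equivalent to $\sqrt{n_P}\,e_n\to_p0$.}

One might hope to save the rate in \eqref{claim} by using the same data in another way. This is impossible. Let $P$ and $Q$ be logistic models with independent $N(0,1)$ scalar covariates $X^P,X^Q,Z^Q$. Take $\beta^0=\theta^0=1$ and $\mathcal A=[0,4]^2$. Let $n_Q=\widetilde n=N$ and $n_P=\lfloor N^{3/2}\rfloor$, the historical data being $N$ further independent copies of each of $(X^P,Y^P)$ and $(X^Q,Y^Q)$.

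\noindent{\bf Proposition 3.4.} {\it This model satisfies the hypotheses of Theorem 3.3 of LL for every $\gamma^0\in[1,3]$. However, no sequence of estimators $\wh\alpha$ based on the current and historical data satisfies $F_n^{1/2}(\wh\alpha-\alpha^0)=O_p(1)$ for every $\gamma^0\in[1,3]$.}

\section{Conclusions and future work}

To first order, the cr-TLL estimator is an orthogonal projection onto the tangent space of the graph of the link, shifted by the error in that link. This gives both the short proof and the term missing from the original statement. When $\Lambda$ is unrestricted, the law of the source sample does not involve the target parameter. The gain in rate therefore depends on knowing the link accurately from elsewhere. We have not examined the partially linear and non-linear extensions in LL, where the error of the link would have to be tracked as well.

\section*{References}
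\begin{description}
\item Bahadur, R. R. (1964). On Fisher's bound for asymptotic variances. {\it Annals of Mathematical Statistics}, {\bf 35}, 1545--1552.
\item Chernoff, H. (1954). On the distribution of the likelihood ratio. {\it Annals of Mathematical Statistics}, {\bf 25}, 573--578.
\item Fahrmeir, L. and Kaufmann, H. (1985). Consistency and asymptotic normality of the maximum likelihood estimator in generalized linear models. {\it Annals of Statistics}, {\bf 13}, 342--368.
\item Geyer, C. J. (1994). On the asymptotics of constrained M-estimation. {\it Annals of Statistics}, {\bf 22}, 1993--2010.
\item Haberman, S. J. (1989). Concavity and estimation. {\it Annals of Statistics}, {\bf 17}, 1631--1661.
\item Hjort, N. L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. Research report; arXiv:1107.3806.
\item Hu, W., Wang, R., Li, W. and Miao, W. (2022). Semiparametric efficient fusion of individual data and summary statistics. arXiv:2210.00200.
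\item Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. {\it Annals of Statistics}, {\bf 1}, 38--53.
\item Lin, L. and Li, W. (2022). A correlation-ratio transfer learning and variational Stein's paradox. arXiv:2206.06086.
\item Newey, W. K. and McFadden, D. (1994). Large sample estimation and hypothesis testing. {\it Handbook of Econometrics}, {\bf 4}, 2111--2245.
\item Pakes, A. and Pollard, D. (1989). Simulation and the asymptotics of optimization estimators. {\it Econometrica}, {\bf 57}, 1027--1057.
\item Pollard, D. (1984). {\it Convergence of Stochastic Processes}. Springer, New York.
\item Tian, Y. and Feng, Y. (2021). Transfer learning under high-dimensional generalized linear models. arXiv:2105.14328.
\item van der Vaart, A. W. (1998). {\it Asymptotic Statistics}. Cambridge University Press.
\item Zhang, H., Deng, L., Schiffman, M., Qin, J. and Yu, K. (2020). Generalized integration model for improved statistical inference by leveraging external summary data. {\it Biometrika}, {\bf 107}, 689--703.
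\end{description}

\section{Appendix}

\subsection{Regularity conditions}

\begin{itemize}
\item[R1.] The point $\alpha^0$ is interior to $\mathcal A$, and $s$ is continuously differentiable near $\alpha^0$.
\item[R2.] For $M=P,Q$, the matrix $J_M=E[\ddot G_M(\eta_M^TW^M)W^M(W^M)^T]$ is positive definite, and for some $r>0$,
\[
E\Big[\sup_{|\eta-\eta_M|\le r}\ddot G_M(\eta^TW^M)\,|W^M|^2\Big]<\infty.
\]
\item[R3.] For every $\delta>0$,
\[
\sup\big\{\|F_n^{-1/2}F_n(\alpha)F_n^{-1/2}-I\|:\ |F_n^{1/2}(\alpha-\alpha^0)|\le\delta\big\}\to_p0.
\]
\end{itemize}
Condition R3 is C10 of LL, and we need it only when $\tau=0$.

In the setting of their Theorem 3.3, positive definiteness is automatic. For $J_P$ this is because $X^P$ is standard normal. If $J_Qv=0$, then $v^TW^Q=0$ almost surely, so $Sv=0$ and $F_nv=0$; their rank condition C8 forces $v=0$. Domination holds for linear and logistic regression because $\ddot G_M$ is bounded and the covariates have finite variance. For Poisson regression it follows from their assumption that $E\exp(\eta^TW^M)$ is finite near $\eta_M$.

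\subsection{Proofs of the lemmas and theorems}

Theorem 3.2 uses only Lemmas A.1 and A.3. Lemma A.2 serves the necessity statements.

\noindent{\bf Lemma A.1.} {\it Assume R2.

\noindent(i) We have $U_M=O_p(\sqrt{n_M})$. Also, $H_M(\eta)/n_M\to_pJ_M$ uniformly on any ball about $\eta_M$ of radius $o_p(1)$.

\noindent(ii) Let $c_P,c_Q$ be $\G$-measurable vectors with $c_P^TH_Pc_P+c_Q^TH_Qc_Q=1$, and put $\xi_n=c_P^TU_P+c_Q^TU_Q$. Then $\sup_x|\Pr(\xi_n\le x|\G)-\Phi(x)|\to_p0$, where $\Phi$ is the standard normal distribution function.}

\noindent{\it Proof.} (i) The first claim follows from $E|U_M|^2=n_M\,{\rm tr}J_M$. The mean of $\sup_{|\eta-\eta_M|\le r}\|H_M(\eta)-H_M\|/n_M$ is at most
\[
E\Big[\sup_{|\eta-\eta_M|\le r}|\ddot G_M(\eta^TW^M)-\ddot G_M(\eta_M^TW^M)|\,|W^M|^2\Big],
\]
which tends to zero with $r$ by dominated convergence. The law of large numbers gives $H_M/n_M\to_pJ_M$, and Markov's inequality completes the proof.

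(ii) By (i), $c_M=O_p(n_M^{-1/2})$. Given $\G$, the variable $\xi_n$ is a sum of independent centered terms with total variance one. Let $\psi$ denote one summand of $U_M$. On the event $|c_M|\le\kappa n_M^{-1/2}$, the contribution of sample $M$ to the conditional Lindeberg sum at level $\epsilon$ is bounded by a variable with mean
\[
\kappa^2E\big[|\psi|^2\,1\{\kappa|\psi|>\epsilon\sqrt{n_M}\}\big]\to0.
\]
So the Lindeberg sums tend to zero in probability. Apply Lindeberg's theorem conditionally, along subsequences on which they converge almost surely for all rational $\epsilon>0$. The convergence is uniform in $x$ since $\Phi$ is continuous. $\square$

\noindent{\bf Lemma A.2.} {\it Let $\xi_n$ be as in Lemma A.1, and let $\sigma_n\ge1-o_p(1)$ and $B_n$ be $\G$-measurable. Then $\sigma_n\xi_n-B_n\to_dN(0,1)$ if and only if $(\sigma_n,B_n)\to_p(1,0)$.}

\noindent{\it Proof.} Sufficiency is Slutsky's lemma. For necessity we may replace $\sigma_n$ by $\max\{\sigma_n,1\}$. Put $g(\sigma,B)=\Phi((B+1)/\sigma)-\Phi((B-1)/\sigma)$. By Lemma A.1(ii),
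\[
E\,g(\sigma_n,B_n)=\Pr(|\sigma_n\xi_n-B_n|\le1)+o(1)\to g(1,0).
\]
The normal mass of an interval decreases strictly when the interval is shortened about its center or moved away from zero. So on $\{\sigma\ge1\}$ we have $g\le g(1,0)$, with a uniform gap outside each neighborhood of $(1,0)$. The claim follows. $\square$

\noindent{\it Proof of Theorem 3.1.} Condition R2 holds with $J_P=1$ and $J_Q=\left(\begin{smallmatrix}1&\rho\\ \rho&1\end{smallmatrix}\right)$. Let $u=(1,0)^T$, $\wh S=(\wh a,\wh b)$ and $\wh F=H_P\wh S^T\wh S+H_Q$. The normal equations read $\wh F(\wh\alpha-\alpha^0)=\wh S^T(U_P-H_Pe_n)+U_Q$. The conditional covariance of $\wh S^TU_P+U_Q$ is $\wh F$, so
\begin{equation}\label{linexp}
\sqrt{v_n}(\wh\gamma-\gamma^0)=\sigma_n\xi_n-k_n\sqrt{v_n}\,e_n,
\end{equation}
where $\sigma_n^2=v_nu^T\wh F^{-1}u$, $k_n=H_Pu^T\wh F^{-1}\wh S^T$, and $\xi_n$ is as in Lemma A.1(ii).

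Since $S^T=aJ_Qu$, we have $n_QH_Q^{-1}\wh S^T\to_pau$. Hence $q:=1+H_P\wh SH_Q^{-1}\wh S^T\sim1+a^2n_P/n_Q$. The rank-one identities $\wh F^{-1}\wh S^T=H_Q^{-1}\wh S^T/q$ and $\det\wh F=q\det H_Q$ now give
\[
k_n\to_p\frac{a}{a^2+\tau}\ne0,\qquad
\sigma_n^2=\frac{v_n\wh F_{22}}{\det\wh F}\sim\frac{n_Q+\wh b^2n_P}{n_Q+b^2n_P}.
\]
The last ratio tends to one if $\rho\neq0$ or $\tau>0$. Otherwise it equals $1+\wh b^2n_P/n_Q$. Lemma A.2 proves (1). Parts (2) and (3) follow from the definition of $v_n$ and the identity $v_n=n_P\varphi(n_Q/n_P)+n_Q$. $\square$

\noindent{\bf Lemma A.3.} {\it Assume R1--R3. If $h=O_p(n_Q^{-1/2})$, then}
\[
s(\alpha^0+h)=\beta^0+Sh+o_p(n_P^{-1/2}+|Sh|).
\]

\noindent{\it Proof.} For $\tau>0$ this is just differentiability. In general, write $h=h_0+h_1$ with $h_0\in\ker S$ and $h_1\perp\ker S$, so that $|h_1|=O(|Sh|)$. Let $\alpha_t=\alpha^0+th_0$. Since $h_0^TF_nh_0=w_Qh_0^TH_Qh_0=O_p(1)$, condition R3 and Lemma A.1(i) give, uniformly in $t\in[0,1]$,
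\begin{align*}
w_P\big|H_P(s(\alpha_t))^{1/2}\dot s(\alpha_t)h_0\big|^2
&=h_0^T\{F_n(\alpha_t)-F_n\}h_0-w_Qh_0^T\{H_Q(\alpha_t)-H_Q\}h_0\\
&=o_p(1).
\end{align*}
By Lemma A.1(i) again, $\dot s(\alpha_t)h_0=o_p(n_P^{-1/2})$ uniformly. Integrating over $t$ gives $s(\alpha^0+h_0)=\beta^0+o_p(n_P^{-1/2})$. Finally, $s(\alpha^0+h)-s(\alpha^0+h_0)=Sh+o_p(|h_1|)$ by continuity of $\dot s$. $\square$

\noindent{\it Proof of Theorem 3.2.} Treat $\beta$ and $\alpha$ as free variables, and use the coordinates
\[
z=D\binom{\beta-\beta^0}{\alpha-\alpha^0},\qquad D={\rm diag}(w_PH_P,\,w_QH_Q)^{1/2}.
\]
Let $L(z)$ be $\wh w_Pl_P(\beta)+\wh w_Ql_Q(\alpha)$ minus its value at $(\beta^0,\alpha^0)$. Then $L$ is concave and $L(0)=0$. By Taylor's formula and Lemma A.1(i), uniformly on bounded sets,
\begin{equation}\label{quad}
2L(z)=|\zeta|^2-|\zeta-z|^2+o_p(1),\qquad \zeta=D^{-1}\binom{w_PU_P}{w_QU_Q}=O_p(1).
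\end{equation}
Define
\[
z(h)=D\binom{\wh s(\alpha^0+h)-\beta^0}{h},\qquad z_0=z(0)=D\binom{e_n}{0},\qquad A=D\binom{S}{I}.
\]
Then $\wh h=\wh\alpha-\alpha^0$ maximizes $L(z(h))$ subject to $\alpha^0+h\in\mathcal A$. Also $z_0=O_p(1)$ and $A^TA=F_n$. By K and Lemma A.3,
\begin{equation}\label{flat}
z(h)=z_0+Ah+o_p(1+|Ah|)\qquad\mbox{whenever }h=O_p(n_Q^{-1/2}).
\end{equation}

{\it First comparison: the rate.} Since $L(z(\wh h))\ge L(z_0)$, the convex set $\{z:L(z)\ge\min(0,L(z_0))\}$ contains both $0$ and $z(\wh h)$. By \eqref{quad}, $L(z_0)=O_p(1)$, while $L\le r|\zeta|-r^2/2+o_p(1)$ on the sphere $|z|=r$. For large $r$ the set therefore misses this sphere, and so lies inside it, with limiting probability as close to one as we wish. Thus $z(\wh h)=O_p(1)$. Its second block shows that $\wh h=O_p(n_Q^{-1/2})$, and then \eqref{flat} gives $A\wh h=O_p(1)$.

{\it Second comparison: the expansion.} Let $h^*=F_n^{-1}A^T(\zeta-z_0)$. The vector $Ah^*$ is the orthogonal projection of $\zeta-z_0$ onto the range of $A$, so it is $O_p(1)$. Hence $h^*=O_p(n_Q^{-1/2})$, and $\alpha^0+h^*\in\mathcal A$ with probability tending to one. By \eqref{quad}, \eqref{flat} and Pythagoras' theorem,
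\begin{align*}
0\le2L(z(\wh h))-2L(z(h^*))&=|\zeta-z_0-Ah^*|^2-|\zeta-z_0-A\wh h|^2+o_p(1)\\
&=-|A(\wh h-h^*)|^2+o_p(1).
\end{align*}
So $F_n^{1/2}(\wh h-h^*)\to_p0$, which is \eqref{expansion}.

For part (2), note that $\min(w_P,w_Q)F_n\le V_n\le\max(w_P,w_Q)F_n$. Thus $V_n^{-1/2}F_n^{1/2}$ and its inverse are bounded, and \eqref{expansion} becomes
\begin{equation}\label{split}
V_n^{-1/2}F_n\wh h=V_n^{-1/2}(w_PS^TU_P+w_QU_Q)-V_n^{-1/2}A^Tz_0+o_p(1).
\end{equation}
The inner product of the first term with any fixed unit vector is a variable $\xi_n$ as in Lemma A.1(ii). So this term tends in distribution to $N(0,I)$. The second term is $O(|z_0|)$, which is $o_p(1)$ when $\sqrt{n_P}\,e_n\to_p0$. $\square$

\subsection{Proofs of the propositions}

\noindent{\it Proof of Proposition 3.3.} Suppose that \eqref{normal} holds. Then $F_n^{1/2}\wh h=O_p(1)$, so $\wh h=O_p(n_Q^{-1/2})$ and $S\wh h=O_p(n_P^{-1/2})$. By K and Lemma A.3,
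\[
\wh\beta:=\wh s(\wh\alpha)=\beta^0+e_n+O_p(n_P^{-1/2})\to_p\beta^0.
\]
With probability tending to one $\wh\alpha$ is interior, and then
\[
\wh w_P\,\dot{\wh s}(\wh\alpha)^T\dot l_P(\wh\beta)=-\wh w_Q\,\dot l_Q(\wh\alpha)=O_p(\sqrt{n_Q}).
\]
As $S^T$ is injective, $\dot l_P(\wh\beta)=O_p(\sqrt{n_P})$. But $\dot l_P(\wh\beta)=U_P-n_P\{J_P+o_p(1)\}(\wh\beta-\beta^0)$ by Lemma A.1(i). Hence $\wh\beta-\beta^0$, and with it $e_n$, is $O_p(n_P^{-1/2})$.

Now \eqref{split} applies. Lemma A.2, used in each coordinate, gives $V_n^{-1/2}A^Tz_0\to_p0$. Since $\|V_n\|=O_p(n_P)$ and $A^Tz_0=w_PS^TH_Pe_n$, injectivity of $S^T$ yields $e_n=o_p(n_P^{-1/2})$. $\square$

\noindent{\it Proof of Proposition 3.4.} We first check the hypotheses. All derivatives of $G(u)=\log(1+e^u)$ are bounded and $0<\ddot G\le1/4$. So $m$ and $s$ are smooth, and $J_P,J_Q$ are positive definite. Integration by parts shows that $E[Y^PX^P]$ and $E[Y^QX^Q]$ are positive. Moreover, $\mathcal A$ is compact and convex, and $\|F_n^{-1/2}\|=O(N^{-1/2})$ almost surely. This gives the conditions of Theorem 2.3 of LL and their C6--C9.

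For C10, let $A(\alpha)$ be the matrix obtained by stacking $\{w_PH_P(s(\alpha))\}^{1/2}\dot s(\alpha)$ on $\{w_QH_Q(\alpha)\}^{1/2}$, so that $F_n(\alpha)=A(\alpha)^TA(\alpha)$. Almost surely $H_M/n_M\to J_M$, and $H_M(\cdot)/n_M$ has Lipschitz constant $O(n_M^{-1}\sum_i|W_i^M|^3)=O(1)$. Hence, uniformly over $|F_n^{1/2}(\alpha-\alpha^0)|\le\delta$,
\[
\|\{A(\alpha)-A(\alpha^0)\}F_n^{-1/2}\|=O(\sqrt{n_P}/N)\to0.
\]
Since $A(\alpha^0)F_n^{-1/2}$ has orthonormal columns, C10 follows.

Now suppose that an estimator with the stated property exists. Then $\wh h=O_p(N^{-1/2})$ and $S\wh h=O_p(N^{-3/4})$. As $S$ is a nonzero multiple of $\dot m(\alpha^0)$, Taylor's formula gives $m(\wh\alpha)-m(\alpha^0)=O_p(N^{-3/4})$. Choose $c>0$ such that
\[
\frac{\partial}{\partial\gamma}m(\gamma,1)=E[(X^Q)^2\ddot G(\gamma X^Q+Z^Q)]\ge2c\qquad\mbox{on }[1,3].
\]
Let $\mathcal E_\gamma$ be the event $|m(\wh\alpha)-m(\gamma,1)|<cN^{-1/2}$. Then $p_N(\gamma):=1-\Pr_\gamma(\mathcal E_\gamma)\to0$ for each $\gamma\in[1,3]$.

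For $\gamma\in[1,2]$ and $\gamma'=\gamma+N^{-1/2}$, the events $\mathcal E_\gamma$ and $\mathcal E_{\gamma'}$ are disjoint. All source data have the same law under $\gamma$ and $\gamma'$. Each of the $2N$ current or historical target observations contributes at most $E[(X^Q)^2]/(8N)$ to the Kullback--Leibler divergence, even if its $Z^Q$ is revealed, because $\ddot G\le1/4$. The total divergence is thus at most $1/4$. By Pinsker's inequality, ${\rm TV}\le\sqrt{{\rm KL}/2}$, the total variation distance is less than $1/2$. Therefore
\[
p_N(\gamma)+p_N(\gamma+N^{-1/2})\ge1/2.
\]
Integrating over $[1,2]$ gives $\int_1^3p_N(\gamma)\,d\gamma\ge1/4$ for every $N$, which contradicts bounded convergence. $\square$

\end{document}
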